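# Piecewise Dimension Reduction for Projective Clustering *via* Shallow Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(k,j)$-projective clustering, $n$ points of $\mathbb R^d$ are fitted by $k$ flats of dimension $j$. The dimension reductions of Feldman, Schmidt and Sohler, and of Pratap and Sen, move all points onto one subspace of dimension $O(k(j+1)/\epsilon^2)$. After a constant is added, they preserve the cost of every solution within $1\pm\epsilon$. We ask how low the dimension can go if different points may be moved onto different flats, whose number must not depend on $n$ or $d$. We show that the answer is exactly $j$. For fixed $j\ge1$ and small fixed $\epsilon$, the number of $j$-flats that is necessary and sufficient is $k^{j+1+o(1)}$. The upper bound holds for arbitrary real inputs and uses no weights. The lower bound allows nonnegative weights and flats of any fixed dimension.

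## 1 Introduction

**Coresets and dimension reduction:** A clustering instance can be simplified by replacing it with a point set on which every solution has nearly the same cost. A coreset does this with few weighted points. For $k$-means and fixed accuracy, a number of points nearly linear in $k$ is enough [5]. When the centers are flats, small coresets need not exist [10]. One can still keep all $n$ points and place them in a subspace whose dimension is independent of $n$ and $d$ [8, 14].

**One subspace or many:** Pratap and Sen [14] motivate projective clustering by observing that a single subspace describes data poorly when the clusters extend in different directions. Their reduction nevertheless uses a single subspace, and its dimension grows linearly with $k$. This suggests applying their observation to the reduction itself. Can the reduced instance lie exactly on a bounded number of flats, each of the same dimension as the flats being fitted? For $j=0$ such an instance is a coreset for $k$-means. The question therefore also asks what remains of coresets when points are replaced by flats.

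### 1.1 Our contribution

Let $A\in\mathbb R^{n\times d}$. A *query* $\mathcal C$ is a list of $k$ flats of dimension at most $j$, identified with their union. We write $\mathrm{dist}^2(A,\mathcal C)$ for the sum of the squared distances from the rows of $A$ to $\mathcal C$.

An *$\epsilon$-summary* of $A$ is a finite set $B\subset\mathbb R^d$, with weights $w_b\ge0$ and a constant $\Delta\ge0$, such that every query satisfies
$$\Big|\sum_{b\in B}w_b\,\mathrm{dist}^2(b,\mathcal C)+\Delta-\mathrm{dist}^2(A,\mathcal C)\Big|\le\epsilon\,\mathrm{dist}^2(A,\mathcal C).$$
It is *plain* if $B$ consists of the rows of an $n\times d$ matrix, with unit weights. The reductions of [8, 14] are plain summaries on one flat. Our main result is the following.

**Theorem 1.** *For $j\ge1$ and $\epsilon,\gamma\in(0,1)$ there is a constant $c=c(j,\epsilon,\gamma)$ such that, for all $k,n,d$, every $A\in\mathbb R^{n\times d}$ has a plain $\epsilon$-summary lying on at most $c\,k^{j+1+\gamma}$ flats of dimension at most $j$.*

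Neither the exponent nor the dimension can be lowered.

**Theorem 2.** *Let $1\le s\le j+1$ be an integer, $k\ge2s$ and $0<\epsilon\le1/(128\sqrt s)$. There is a matrix $A$, with $d\le k+s$, such that every $\epsilon$-summary of $A$ lying on $K$ flats of dimension at most $J$ has*
$$K\ge c_s\Big(\frac k{J+1}\Big)^{s-\lfloor64\epsilon s^{3/2}\rfloor},$$
*where $c_s>0$ depends only on $s$. In particular, the exponent is $j+1$ if $s=j+1\ge2$ and $\epsilon<s^{-3/2}/64$.*

**Theorem 3.** *Let $j\ge1$ and $k\ge j+1$. For every $N$ there is a matrix $A$, with $d=j+1$, that has no $\frac12$-summary on fewer than $N/\binom{j+1}2$ flats of dimension at most $j-1$. If $j\ge2$, it has $N$ rows.*

Some upper bound on $\epsilon$ in terms of $j$ is needed for the exponent to be $j+1$.

**Theorem 4.** *In Theorem 1, the number of flats can also be bounded by $c(j,\epsilon)\,k^{O(1/\epsilon^2)}$, with an absolute constant in the exponent.*

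*Remark 1.* Theorems 1 and 4 are existence results. The constructions start from an optimal clustering, and we claim no efficient running time. The constants are large, so the bounds concern growing $k$ with $j$ and $\epsilon$ fixed.

*Remark 2.* It is not enough to project the points on a good clustering with more flats. If the noise is high-dimensional, a bounded number of $j$-flats captures almost none of it, while queries can still detect its correlation with the positions of the points. We instead *replace* the noise of each point by that of another point, chosen so that no query notices the difference.

### 1.2 Related work

Feldman, Schmidt and Sohler [8] introduced the constant $\Delta$ and obtained dimension $O(k(j+1)/\epsilon^2)$ from the SVD. Pratap and Sen [14] replaced the SVD by a randomized low-rank approximation, following Cohen *et al.* [4]. Sohler and Woodruff [15] treated other powers of the distance. Random projections for flats are studied in [2, 12]. They preserve optimal costs or costs of partitions, which is a different guarantee from ours.

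Har-Peled [10] ruled out small coresets already for two planes in $\mathbb R^3$. For integer inputs, Varadarajan and Xiao [19] and Tukan *et al.* [17] gave coresets whose size depends on $n$ and on the grid, and is exponential in $k$. Statman, Rozenberg and Feldman [16] project the input on many lines, whose number depends on the data.

The closest result is the $B$-coreset of Feldman and Langberg [7]. It consists of the projection of the input on a bicriteria solution, together with a sample of size $\mathrm{poly}(d,j,k,1/\epsilon)$. Its cost is evaluated with correction terms, which involve negative weights or thresholds, so it is not an ordinary clustering instance. Theorem 2 shows that no polynomial bound of fixed degree holds for ordinary instances. We know of no earlier summary, in the sense above, on a number of $j$-flats independent of the input, for any $j\ge1$ and general $k$.

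Our partition theorem is modeled on the partition and shallow partition theorems of Matoušek [13], and it uses the counting method of Clarkson and Shor [3].

**Organization of the paper:** Section 2 collects notation and known tools. Section 3 treats the points near a single flat. Section 4 proves Theorem 1, and Section 5 proves Theorems 2 and 3. Section 6 lists open problems. Three lemmas and Theorem 4 are proved in the appendix.

## 2 Preliminaries

| Notation | Meaning |
|---|---|
| $a_i$ | the $i$-th row of $A$ |
| $W_G$, $\Pi_G$ | the direction space of a flat $G$, and the orthogonal projection on it |
| $\hat x$ | the vector $(x,1)\in\mathbb R^{d+1}$ |
| $\hat F$ | the linear span of $\{\hat x:x\in F\}$ |
| $D$ | $j+1$, the dimension of $\hat F$ for a $j$-flat $F$ |
| $x\pm y$ | a number within $y$ of $x$ |

In the upper bound proofs, $O(\cdot)$ may hide dependence on $j,\epsilon,\gamma$, and $\tilde O(\cdot)$ also hides powers of $\log k$. The exception is an error written $O(\epsilon)$, whose constant is absolute.

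**Distances as seminorms:** For a flat $G=o+W_G$ and $y=(x,\tau)\in\mathbb R^{d+1}$, put
$$T_Gy=(I-\Pi_G)(x-\tau o),\qquad |y|_G=\|T_Gy\|,\qquad |y|_{\mathcal C}=\min_{G\in\mathcal C}|y|_G .$$
Then $|\hat x|_G=\mathrm{dist}(x,G)$. We identify a direction $u\in\mathbb R^d$ with $(u,0)$, so that $|u|_G\le\|u\|$. Throughout, a *seminorm* means the square root of a positive semidefinite quadratic form.

**Combining summaries:** A union of $\epsilon$-summaries of disjoint sets of rows is an $\epsilon$-summary of all these rows. An $\epsilon'$-summary of a plain $\epsilon$-summary is an $(\epsilon+2\epsilon')$-summary of the original. In both cases the constants $\Delta$ are added.

**Fact 1** ([8]; see also [14]). *Every $A$ has a plain $\epsilon$-summary of rank $O(k(j+1)/\epsilon^2)$.*

**Fact 2** ([9]). *Suppose that a family of sets has $m$ real parameters, and that membership of each element is determined by the signs of $s\ge2$ polynomials of bounded degree in the parameters. Then its VC-dimension is $O(m\log s)$.*

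**Fact 3** ([11]). *For a family of VC-dimension at most $m$ on a finite probability space, some nonempty set of $O(\frac m\delta\log\frac{2m}\delta)$ elements meets every member of mass greater than $\delta$.*

**Fact 4** ([18, Chapter 2]). *Let $X_i$ be finitely many independent random elements with finite ranges, and let $w_i\ge0$. Let $\mathcal H$ be a family of $[0,M]$-valued functions whose subgraphs have VC-dimension at most $m\ge1$. Then, for an absolute constant $c_0$,*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_iw_i\big(h(X_i)-\mathbb Eh(X_i)\big)\Big|\le c_0M\Big(m\sum_iw_i^2\Big)^{1/2}.$$

This is the standard combination of symmetrization, Dudley's inequality and the covering bound for VC classes. The covering bound is used for the measure that gives $X_i$ a mass proportional to $w_i^2$.

**Fact 5** ([6]). *The upper envelope of $s$ possibly intersecting $(D-1)$-simplices in $\mathbb R^D$ has $O(s^{D-1}\alpha(s))$ faces of all dimensions, where $\alpha$ is the inverse Ackermann function.*

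## 3 Partition construction for a single flat

Fix constants $D\ge2$, $H>0$ and $\eta,\delta\in(0,1)$, on which the hidden factors of this section may depend. For points of $\mathbb R^D$, we say that a seminorm $|\cdot|$

- *separates* $z$ and $z'$ if $\min(|z|,|z'|)\le H$ and $|z-z'|>\eta$;
- *covers* $z$ if $|z|\le H\sqrt D$.

A list of seminorms separates two points if one of its members does. We want to assign the points to few centers so that no list of $k$ seminorms separates many points from their centers. The next theorem shows that far fewer than $k^D$ centers are needed when the seminorms cover little.

**Theorem 5.** *Let $k$ be sufficiently large and $1\le t\le k^2$. Let $(z_i)_{i\in I}$ be finitely many points of $\mathbb R^D$, and let $\mu$ be a probability measure on $I$. There is a map $\phi:I\to\mathbb R^D$ with $\tilde O(tk^{D-1})$ distinct values such that every list $C$ of $k$ seminorms satisfies*
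$$\mu\{i:C\text{ separates }z_i,\phi(i)\}\le\delta+\frac1t\sum_{|\cdot|\in C}\mu\{i:|\cdot|\text{ covers }z_i\}.$$

*Proof.* Denote the left side by $\mathrm{sep}(\phi,C)$ and the last term by $\mathrm{cov}(C)$. It suffices to prove the bound with $4\delta$ in place of $\delta$.

*Candidate centers.* Let $r=\lceil\log^2k\rceil$. Given a list of $rk$ seminorms, call a point *shallow* if at most $rt$ of them cover it. By Lemma 1 below, the shallow points fall into at most $Q=\tilde O(tk^{D-1})$ classes, and the list separates no two points of a class.

For each such list and any $y_1,\dots,y_Q\in\mathbb R^D$, consider the set of shallow points that the list separates from every one of $y_1,\dots,y_Q$. These sets have $O(rk+Q)$ parameters. Membership is determined by $O(rkQ)$ polynomials of degree at most three. By Facts 2 and 3, some nonempty set $S$ of $\tilde O(tk^{D-1})$ points meets every such set of mass greater than $\delta$.

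Now fix a list, and choose one point of $S$ from each class that meets $S$. Pad the choice with arbitrary points of $S$ to get $y_1,\dots,y_Q$. The corresponding set misses $S$, so it has mass at most $\delta$. Thus, for every list of $rk$ seminorms,
$$\mu\{i:z_i\text{ is shallow and is separated from every point of }S\}\le\delta.\tag{1}$$

*A random list.* Let $\nu$ be a finitely supported distribution on lists of $k$ seminorms. Call $i$ *bad* if, for every $y\in S$, a list drawn from $\nu$ separates $z_i$ and $y$ with probability greater than $\delta$.

Concatenate $r$ independent draws from $\nu$. A bad point is separated from all of $S$ with probability at least $1-|S|(1-\delta)^r$. This is at least $1-\delta$, because $|S|$ is polynomial in $k$ and $k$ is large. By Markov's inequality, the expected mass of the points that are not shallow is at most $\mathbb E_\nu\mathrm{cov}(C)$. Hence (1) gives $\mu(\text{bad})\le2\delta+\mathbb E_\nu\mathrm{cov}(C)$.

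Send each $i$ to a point of $S$ from which $z_i$ is least likely to be separated. This map $\phi:I\to S$ satisfies
$$\mathbb E_\nu\big[\mathrm{sep}(\phi,C)-\mathrm{cov}(C)\big]\le3\delta .$$

*Minimax and rounding.* The game with payoff $\mathrm{sep}(\phi,C)-\mathrm{cov}(C)$ has finitely many rows $\phi:I\to S$ and finitely many distinct columns. By the minimax theorem, some random $\phi$ has $\mathbb E\,\mathrm{sep}(\phi,C)\le3\delta+\mathrm{cov}(C)$ for every $C$.

This expectation depends only on the marginals of $\phi$, so we may draw the values $\phi(i)$ independently. Let $N=c'k\log k$, with $c'$ a large constant. For the at most $N$ indices of mass above $1/N$, set $\phi(i)=z_i$ instead. This cannot increase $\mathrm{sep}$.

The other indices have $\sum\mu(i)^2\le1/N$. By Fact 2, the sets of pairs separated by a list $C$ form a family of VC-dimension $O(k\log k)$. By Fact 4, there is an outcome for which $\mathrm{sep}(\phi,C)$ is within $\delta$ of its expectation for all $C$ at once. ∎

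The proof of the counting lemma is in the appendix.

**Lemma 1.** *Given $s\ge2$ seminorms on $\mathbb R^D$ and $t\ge1$, the points covered by at most $t$ of them can be split into $O(ts^{D-1}\log s)$ classes, so that none of the seminorms separates two points of one class.*

## 4 Piecewise dimension reduction for projective clustering

It is enough to obtain error $O(\epsilon)$. A summary for $k$ flats also serves for fewer, so we may assume that $k$ is large. By Fact 1, we may assume that the rows lie in a subspace $V$ of dimension $O(k)$.

Let $\mathcal C_0$ be an optimal query and $\rho_i=\mathrm{dist}(a_i,\mathcal C_0)$. If every $\rho_i$ is zero, $A$ is its own summary. Otherwise scale so that $\mu(i)=\rho_i^2$ is a probability measure, which we call *mass*. Every query now has cost at least $1$. We use the constants
$$H=5+\frac1\epsilon,\quad R=H\sqrt D+1,\quad L=\Big\lceil\frac2\gamma\Big\rceil,\quad\theta=\frac\epsilon{HR^{2L}},\quad\eta=\theta^3,\quad\delta=\theta^4 .$$

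Applying Theorem 5 with $t$ of order $k$ to each cluster of $\mathcal C_0$ would give about $k^{j+2}$ parts. To save a factor of nearly $k$, we first regroup the rows so that no flat comes close to many groups. The following lemma is proved in the appendix.

**Lemma 2.** *There are at most $k/\epsilon^2$ disjoint groups $I_g$ of rows of positive mass, which together have mass at least $1-\epsilon^2$, with $j$-flats $F_g\subset V$ and integers $0\le l_g<L$, for which the following hold. Put $\sigma_i=R^{l_g}\rho_i$ for $i\in I_g$.*

*(a) Each $i\in I_g$ has $\mathrm{dist}(a_i,F_g)\le\sigma_i$.*

*(b) For some $\Lambda=O(k^{1/L}\log k)$, every flat $G$ of dimension at most $j$ satisfies*
$$\sum_g\frac{\mu\{i\in I_g:\mathrm{dist}(a_i,G)\le R\sigma_i\}}{\mu(I_g)}\le\Lambda .$$

For $i\in I_g$, let $\ell_i$ be the projection of $a_i$ on $F_g$. Define the *position* and the *noise* of the row by
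$$z_i=\hat\ell_i/\sigma_i\in\hat F_g,\qquad u_i=(a_i-\ell_i)/\sigma_i .$$
Then $\|u_i\|\le1$, $u_i\perp W_{F_g}$ and $\mathrm{dist}(a_i,\mathcal C)=\sigma_i|z_i+u_i|_{\mathcal C}$.

For rows in no group put $\sigma_i=\rho_i$. Write $\omega(X)=\sum_{i\in X}\sigma_i^2$. We have $\omega\le R^{2L}\mu$, and $\omega$ is proportional to $\mu$ within each group.

> **Construction 1: Piecewise dimension reduction.**
>
> 1. Apply Theorem 5 to the positions in each group, with the normalized mass and $t_g=\lceil k\Lambda\mu(I_g)/\delta\rceil$. Rows of a group with the same value of $\phi$ form a part $P$. That value is its center $c_P$.
> 2. Subdivide the parts, keeping their centers, until each is a single row or has mass at most $1/N$. Here $N=c'k^2\log k$, with $c'$ a large constant.
> 3. For each part choose one noise vector $v_P\in\{u_i:i\in P\}$, so that (3) below holds.
> 4. Call $P$ *thin* if some flat $E_P$ of dimension at most $j$ is within $\theta\sigma_i$ of $\ell_i+\sigma_iv_P$ for all $i\in P$ outside an exceptional set of mass at most $\sqrt\delta\,\mu(P)$. In a thin part, let $b_i$ be the projection of $\ell_i+\sigma_iv_P$ on $E_P$, except that $b_i=\ell_i$ for exceptional rows. Put $\Delta_i=0$.
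> 5. In a part that is not thin, put $b_i=\ell_i$ and $\Delta_i=\sigma_i^2\|v_P\|^2$.
> 6. For a row in no group, let $b_i$ be a nearest point of $\mathcal C_0$ and put $\Delta_i=0$.
> 7. Output the rows $b_i$ and $\Delta=\sum_i\Delta_i$.

**Proof of Theorem 1:** We have $\sum_gt_g\le k/\epsilon^2+k\Lambda/\delta=\tilde O(k^{1+1/L})$, and in particular $t_g\le k^2$. Step 1 therefore creates $\tilde O(k^{j+1+1/L})$ parts. Step 2 can be done greedily with $O(N)$ additional parts. The output lies on the flats $E_P$, the flats $F_g$ and $\mathcal C_0$. Since $j\ge1$, these number $O(k^{j+1+\gamma})$.

*Separation.* If $|\cdot|_G$ covers $z_i$, then $\mathrm{dist}(a_i,G)\le R\sigma_i$. Multiply the bound of Theorem 5 for group $g$ by $\mu(I_g)$ and sum over $g$. Using $\mu(I_g)/t_g\le\delta/(k\Lambda)$ and Lemma 2(b), we get, for every query,
$$\mu\{i:\mathcal C\text{ separates }z_i\text{ from its center}\}\le2\delta.\tag{2}$$

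*Choice of the noise.* For $c\in V\times\mathbb R$ and $u\in V$ with $\|u\|\le1$, let
$$h_{\mathcal C}(c,u)=\begin{cases}|c+u|_{\mathcal C}^2&\text{if }|c|_{\mathcal C}\le H-3,\\0&\text{otherwise.}\end{cases}$$
These functions take values in $[0,H^2]$. Write $G=o+W_G$ with $o\perp W_G$, and let $(f_l)$ be an orthonormal basis of $W_G$. Then
$$|(x,\tau)|_G^2=\|x\|^2-\sum_l\langle f_l,x\rangle^2-2\tau\langle o,x\rangle+\tau^2\|o\|^2 .$$
For $x\in V$, this depends only on $\|o\|^2$ and on the projections of $o$ and the $f_l$ on $V$. A query thus has $O(k^2)$ parameters. By Fact 2, the subgraphs of the functions $h_{\mathcal C}$ have VC-dimension $O(k^2\log k)$.

Independently for each part, take $v_P=u_i$ with probability $\sigma_i^2/\omega(P)$. Single rows involve no randomness, and the other parts have $\sum\omega(P)^2\le R^{4L}/N$. By Fact 4, some outcome satisfies
$$\Big|\sum_P\sum_{i\in P}\sigma_i^2\big(h_{\mathcal C}(c_P,v_P)-h_{\mathcal C}(c_P,u_i)\big)\Big|\le\epsilon\quad\text{for every query }\mathcal C.\tag{3}$$

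Now fix a query $\mathcal C$. Put $d_i=\mathrm{dist}(a_i,\mathcal C)$ and $Z=\sum d_i^2\ge1$. We must bound the sum of the errors $e_i=\mathrm{dist}^2(b_i,\mathcal C)+\Delta_i-d_i^2$. Every row has $\|b_i-a_i\|\le3\sigma_i$ and $0\le\Delta_i\le\sigma_i^2$, so
$$|e_i|\le6\sigma_id_i+10\sigma_i^2.\tag{4}$$

*Lost rows.* Call a row of a group *lost* if at least one of the following holds:

- it is separated from its center;
- more than a $\sqrt\delta$ fraction of the mass of its part is separated from the center;
- it is exceptional in Step 4.

By (2), the lost rows have mass at most $2\delta+2\sqrt\delta+\sqrt\delta\le5\theta^2$. Hence
$$\omega(\text{lost})\le5\epsilon^2/H^2.\tag{5}$$
Together with the rows in no group, they have $\omega$-measure at most $2\epsilon^2$. By (4) and Cauchy–Schwarz, all these rows contribute at most $29\epsilon Z$. From now on $i$ is a row of a part $P$ and is not lost.

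*Far parts.* Suppose $|c_P|_{\mathcal C}>H-3$. For each $G\in\mathcal C$, either $|z_i|_G>H$ or $|z_i-c_P|_G\le\eta$. So $|z_i|_{\mathcal C}\ge H-4$ and $d_i\ge\sigma_i/\epsilon$. By (4), $|e_i|\le16\epsilon d_i^2$. These rows contribute at most $16\epsilon Z$.

*Near parts.* Suppose $|c_P|_{\mathcal C}\le H-3$. We claim that
$$|z_i+u|_{\mathcal C}=|c_P+u|_{\mathcal C}\pm\eta\qquad\text{whenever }\|u\|\le1.\tag{6}$$
The flat attaining $|c_P|_{\mathcal C}$ shows that both minima are at most $H-1$. A flat with $|z_i-c_P|_G>\eta$ has both $|z_i|_G>H$ and $|c_P|_G>H$, so it attains neither minimum. This proves (6). In particular,
$$d_i^2=\sigma_i^2\big(h_{\mathcal C}(c_P,u_i)\pm2H\theta\big).\tag{7}$$
We next show that
$$\mathrm{dist}^2(b_i,\mathcal C)+\Delta_i=\sigma_i^2\big(h_{\mathcal C}(c_P,v_P)\pm4H\theta\big).\tag{8}$$
If $P$ is thin, this follows from (6) with $u=v_P$, because $b_i$ is within $\theta\sigma_i$ of $\ell_i+\sigma_iv_P$.

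Suppose that $P$ is not thin, and consider any $G\in\mathcal C$ with $|c_P|_G\le H$. There is at least one such flat. Since $i$ is not lost, the rows $i'\in P$ with $|z_{i'}-c_P|_G\le\eta$ have mass at least $(1-\sqrt\delta)\mu(P)$. Lemma 3 below would then make $P$ thin, unless
$$|c_P|_G\le\theta^2\quad\text{and}\quad\|\Pi_Gv_P\|\le2\theta .$$
So these two inequalities hold. As $|v_P|_G^2=\|v_P\|^2-\|\Pi_Gv_P\|^2$, they give $|c_P+v_P|_G^2=\|v_P\|^2\pm7\theta^2$.

The other flats of $\mathcal C$ have $|c_P+v_P|_G>H-1$. Therefore $h_{\mathcal C}(c_P,v_P)=\|v_P\|^2\pm7\theta^2$. Also $\mathrm{dist}(b_i,\mathcal C)=\sigma_i|z_i|_{\mathcal C}\le2\theta^2\sigma_i$. With $\Delta_i=\sigma_i^2\|v_P\|^2$, this proves (8).

Subtract (7) from (8), and sum over the rows of near parts that are not lost. The main term differs from the sum in (3) only by lost rows, since far parts contribute zero to that sum. By (3) and (5), the total has absolute value at most
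$$\epsilon+H^2\omega(\text{lost})+6H\theta R^{2L}\le12\epsilon\le12\epsilon Z .$$
Altogether $|\sum_ie_i|\le57\epsilon Z$. Rescaling $\epsilon$ completes the proof. ∎

The next lemma, proved in the appendix, is the reason that dimension $j$ suffices. The points $\ell_i+\sigma_iv_P$ may span a flat of dimension $j+1$. If a query flat can detect their noise, however, it also supplies a $j$-flat that passes close to them.

**Lemma 3.** *Let $F$ be a $j$-flat, $c\in\hat F$, and $v\perp W_F$ with $\|v\|\le1$. Let $G$ be a flat of dimension at most $j$, and let $0<\theta<1/2$. Suppose that $|c|_G>\theta^2$ or $\|\Pi_Gv\|>2\theta$. Then there is a flat $E$ of dimension at most $j$ such that $\mathrm{dist}(\ell+\sigma v,E)\le\theta\sigma$ for all $\ell\in F$ and $\sigma>0$ with $|\hat\ell/\sigma-c|_G\le\theta^3$.*

**Comparison with the reductions of [8, 14]:** The output has the same form and the same guarantee as theirs: a matrix with $n$ rows and one nonnegative constant. Their rows need $O(k(j+1)/\epsilon^2)$ coordinates each. Ours need $j$ coordinates and the label of a flat, and the table of flats has size independent of $n$. Their reductions have the advantage of being fast to compute.

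## 5 Lower bounds for piecewise dimension reduction

The first construction is a grid in which the noise of each point encodes its position. A summary cannot concentrate its weight on a few grid points, and it must reproduce the encoding at most of the points it uses.

**Proof of Theorem 2:** Let $q=\lfloor k/s\rfloor\ge2$, $n=q^s$ and $M=2ns$. Let $e_{t,a}$, for $t\in[s]$ and $a\in[q]$, be the standard basis of $\mathbb R^{sq}$. The rows of $A$ are
$$(Mx,\chi(x))\in\mathbb R^s\times\mathbb R^{sq},\qquad\chi(x)=\sum_{t=1}^se_{t,x_t},\qquad x\in[q]^s .$$
Take an $\epsilon$-summary, and divide all costs, all weights and $\Delta$ by $n$. Write a summary point as $(My,r)$, with weight $w$. Assign to it a point $x\in[q]^s$ nearest to $y$. Unmarked sums below run over the summary points.

A query consisting of one point tending to infinity shows that $\sum w=1\pm\epsilon$. The other queries use the $(s-1)$-dimensional flats
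$$G(t,a,v)=\{(My,r):y_t=a,\ r=v\},$$
to which the squared distance is $M^2(y_t-a)^2+\|r-v\|^2$.

*The weight is spread out.* Fix $x$, and take the at most $k$ flats $G(t,a,0)$ with $a\ne x_t$. Their cost on $A$ is $s+M^2/n\le2M^2/n$. Summary points assigned to $x$ are at distance at least $M/2$ from all of them. So the weight assigned to any one $x$ is at most $16/n$.

*The noise is reproduced.* Fix $t$. The query $\{G(t,a,0)\}_{a\in[q]}$ has cost $s$ on $A$, so
$$\Delta+\sum w\big(M^2(y_t-x_t)^2+\|r\|^2\big)\le(1+\epsilon)s.\tag{9}$$
The query $\{G(t,a,-\sqrt s\,e_{t,a})\}_{a\in[q]}$ has cost $2s+2\sqrt s$ on $A$. Bound its cost on the summary by sending each point to the flat with $a=x_t$. With (9), this gives
$$(1-\epsilon)(2s+2\sqrt s)\le2(1+\epsilon)s+2\sqrt s\sum w\,r_{t,x_t}.$$
Thus $\sum w\,r_{t,x_t}\ge1-3\epsilon\sqrt s$. Since $\Delta\ge0$, (9) also gives $\sum w\|r\|^2\le(1+\epsilon)s$. Summing over $t$, we obtain
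$$\sum w\|r-\chi(x)\|^2\le2(1+\epsilon)s-2s(1-3\epsilon\sqrt s)\le8\epsilon s^{3/2}.$$
Call a summary point *good* if $\|r-\chi(x)\|^2\le16\epsilon s^{3/2}$. The good points have weight at least $1/2-\epsilon\ge1/4$. They are therefore assigned to at least $n/64$ different grid points.

*One flat serves few grid points.* Put $\beta=\lfloor64\epsilon s^{3/2}\rfloor\le s/2$. A good point has $\|r\|\le2\sqrt s$, and has $r_{t,x_t}\ge1/2$ for at least $s-\beta$ values of $t$.

The $r$-components of a flat of dimension at most $J$ span a subspace of dimension at most $J+1$. Let $\Pi$ be the projection on it. If the flat contains a good point, then each of the above values of $t$ has
$$\|\Pi e_{t,x_t}\|^2\ge r_{t,x_t}^2/\|r\|^2\ge1/(16s).$$
Since $\mathrm{tr}\,\Pi\le J+1$, at most $16s(J+1)$ basis vectors satisfy this inequality. The good points of one flat are thus assigned to at most $2^s(16s(J+1))^{s-\beta}q^\beta$ grid points. Comparing with $q^s/64$, and using $q\ge k/(2s)$, proves the theorem. ∎

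The second construction uses exponentially spaced points, an idea taken from Har-Peled [10].

**Proof of Theorem 3:** Choose distinct integers $\alpha_0,\dots,\alpha_j$ that include $1$ and $-1$. Take $\alpha_0=0$ if $j\ge2$, and $\alpha_0=1$ if $j=1$. Let $\Gamma=4(j+1)$, and let $M>(j\Gamma)^2$ be an integer. For $i\in[N]$ define $z_i\in\mathbb R^{j+1}$ by $z_{i,l}=M^{i\alpha_l}$. The matrix $A$ has $z_{i,0}^2$ copies of the row $(z_{i,1}/z_{i,0},\dots,z_{i,j}/z_{i,0},0)$.

The query $\mathbb R^j\times\{0\}$ has cost zero. So a $\frac12$-summary has $\Delta=0$, and its points of positive weight lie in this hyperplane. Represent a point $(x,0)$ of weight $w$ by $y=\sqrt w\,(1,x)$. In this representation $A$ becomes $\{z_i\}$. The summary points on one flat of dimension at most $j-1$ satisfy one nontrivial equation $\sum_lc_ly_l=0$.

For $\tau_0,\dots,\tau_j\in(0,1]$, take the query formed by the hyperplanes
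$$x_{j+1}=\tau_0\qquad\text{and}\qquad\tau_lx_l+\sqrt{1-\tau_l^2}\;x_{j+1}=0\quad(1\le l\le j).$$
The weighted cost of $y$ is $\min_l(\tau_ly_l)^2$. By homogeneity, the summary preserves the sum of this function within a factor $1\pm\frac12$ for all positive $\tau_l$.

Let $f_i(y)=\min_l(y_l/z_{i,l})^2$, and let $f_{i,l}$ be the same function with its $l$-th ratio divided by $\Gamma$. We have $f_i(z_i)=1$ and $f_i(z_{i'})\le M^{-2|i-i'|}$. Hence, summing over the summary,
$$\sum f_i\ge\tfrac12,\qquad\sum_l\sum f_{i,l}\le\tfrac32(j+1)(\Gamma^{-2}+3M^{-2})<\tfrac12.\tag{10}$$

Say that an equation is *tied at $i$* if two of the numbers $|c_l|z_{i,l}$ are nonzero and within a factor $j\Gamma$ of each other. If it is not tied, one of these numbers, with index $l_0$, exceeds $j\Gamma$ times each of the others. Every solution $y$ then has an index $l\ne l_0$ with $|y_l|/z_{i,l}\ge\Gamma|y_{l_0}|/z_{i,l_0}$. For this index, $f_{i,l}(y)=f_i(y)$.

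By (10), therefore, for each $i$ the equation of some flat is tied at $i$. Since $M>(j\Gamma)^2$, a given equation and a given pair of indices produce a tie for at most one $i$. So there are at least $N/\binom{j+1}2$ flats. ∎

Taking $s=j+1$ or $s=\min\{j+1,\lfloor(128\epsilon)^{-2}\rfloor\}$ in Theorem 2, and comparing with Theorems 1 and 4, gives the following.

**Corollary 1.** *Fix $j\ge1$ and $0<\epsilon\le1/128$. Let $K(k)$ be the least number such that every matrix has an $\epsilon$-summary on $K(k)$ flats of dimension at most $j$. As $k\to\infty$,*
$$K(k)=k^{\Theta(\min\{j+1,\ \epsilon^{-2}\})},$$
*with absolute constants in the exponent. If also $\epsilon<(j+1)^{-3/2}/64$, then $K(k)=k^{j+1+o(1)}$.*

## 6 Conclusion and open problems

Every instance of projective clustering can be replaced by one that lies exactly on a bounded number of $j$-flats. The dimension $j$ is optimal, and for small $\epsilon$ so is the exponent $j+1$ in the number of flats.

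Three questions remain. The first is whether such a summary can be computed efficiently, for example from a bicriteria solution. The second is whether the factor $k^{o(1)}$ can be made polylogarithmic. The third concerns flats of intermediate dimension $J$. The lower bound $(k/(J+1))^{j+1}$ is nearly attained at $J=j$ by Theorem 1, and at $J$ of order $k$ by [8, 14]. We do not know whether it is attained in between.

## A Appendix

**Proof of Lemma 1:** We may assume $t\le s$. Write each seminorm as $|z|^2=\sum_{l=1}^D\lambda_l(z)^2$ with $\lambda_l$ linear. Associate with it the box $K=\{z:\max_l|\lambda_l(z)|\le H\}$ and the polyhedra
$$K\cap\Big\{\pm\lambda_l\le\frac{m\eta}{2\sqrt D}\Big\},\qquad1\le l\le D,\quad1\le m\le\lceil2H\sqrt D/\eta\rceil .$$
In all there are $O(s)$ convex polyhedra. Each has $O(1)$ facets and contains the origin in its interior. The *pattern* of a point is the set of polyhedra that contain it.

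Suppose $z$ and $z'$ have the same pattern and $|z|\le H$. Both lie in $K$, and $|\lambda_l(z-z')|\le\eta/\sqrt D$ for every $l$, so $|z-z'|\le\eta$. Points with the same pattern are therefore not separated. A seminorm covers all of its box, so the points in question have patterns of size at most $t'=O(t)$. It remains to count these patterns.

Choose one witness for each pattern, and intersect the polyhedra with a large cube around the witnesses and the origin. Push the facets slightly outward and perturb them. We can do this so that the witnesses keep their patterns and avoid all boundaries, and so that the facet hyperplanes are in general position.

For a nonempty pattern, take the closure of the set of points that have this pattern and lie on no boundary. Let $v$ be its lowest point in a generic direction. Then $v$ lies on exactly $D$ facets, since otherwise the configuration near $v$ would be invariant along a line. It is interior to at most $t'$ polyhedra, and it arises from at most $2^D$ patterns. Let $X$ be the number of such vertices $v$.

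Following [3], keep each polyhedron independently with probability $1/(2t')$. With probability at least $\frac12(2t')^{-D}$, we keep all polyhedra that have $v$ on their boundary and none that has $v$ in its interior. In that event $v$ is a vertex of the boundary of the union of the kept polyhedra.

This boundary is the outermost envelope of the facets as seen from the origin. On the cone $\{x_D\ge\frac12\|x\|_\infty\}$, the projective map
$$x\mapsto(x_1/x_D,\dots,x_{D-1}/x_D,-1/x_D)$$
turns it into the upper envelope of the clipped facets, each of which splits into $O(1)$ simplices. The interiors of $2D$ such cones cover $\mathbb R^D\setminus\{0\}$.

The number of kept polyhedra is binomial with mean $O(s/t)$. By Fact 5, the expected number of vertices of their union is $O((s/t)^{D-1}\log s)$. Hence $X=O(ts^{D-1}\log s)$. ∎

**Proof of Lemma 2:** We use the ball-growing idea of [1]. Let $U$ be the set of rows of positive mass that are not yet in a group. While $\mu(U)>\epsilon^2$, define
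$$m_l=\max_G\ \mu\{i\in U:\mathrm{dist}(a_i,G)\le R^l\rho_i\},\qquad0\le l\le L,$$
where $G$ ranges over the flats of dimension at most $j$. The flats of $\mathcal C_0$ show that $m_0\ge\mu(U)/k$, and clearly $m_L\le\mu(U)$. So some $l<L$ has $m_{l+1}\le k^{1/L}m_l$.

Make a set attaining $m_l$ the next group, with $l_g=l$. To get $F_g$, project the corresponding flat on $V$ and enlarge it to dimension $j$ within $V$. This is possible because $\dim V>j$ when the optimal cost is positive, and it increases no distance from a row. This gives (a). Each group has mass above $\epsilon^2/k$, which bounds the number of groups.

For (b), put two groups in the same class if they have the same $l_g$ and their masses lie in the same dyadic interval $(x/2,x]$. There are $O(\log k)$ classes. When the first group of a class was formed, all rows of that class were still in $U$. So the rows of the class with $\mathrm{dist}(a_i,G)\le R\sigma_i$ have mass at most the value of $m_{l+1}$ at that time, which is at most $k^{1/L}x$. The class therefore contributes at most $2k^{1/L}$ to the sum in (b). ∎

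**Proof of Lemma 3:** Suppose first that $|c|_G>\theta^2$. The linear functional $\lambda(y)=\langle T_Gy,T_Gc\rangle/|c|_G^2$ satisfies $|\lambda(\hat\ell/\sigma)-1|\le\theta^3/\theta^2=\theta$. Take
$$E=\{\ell+\lambda(\hat\ell)v:\ell\in F\}.$$
This is an affine image of $F$, and $\mathrm{dist}(\ell+\sigma v,E)\le|\sigma-\lambda(\hat\ell)|\le\theta\sigma$.

Now suppose that $|c|_G\le\theta^2$ and $\|\Pi_Gv\|>2\theta$. We claim that some unit vector $e\in W_F$ has $\|(I-\Pi_G)e\|>2\theta$. If $\dim G<j$, take $e\perp W_G$. If $\dim G=j$, the operator norms of $(I-\Pi_G)\Pi_F$ and $\Pi_G(I-\Pi_F)$ both equal the sine of the largest principal angle between $W_F$ and $W_G$. The second norm is at least $\|\Pi_Gv\|$, which proves the claim.

Let $f$ be the unit vector in the direction of $(I-\Pi_G)e$. The affine function $\psi(\ell)=\langle T_G\hat\ell,f\rangle$ on $F$ has slope greater than $2\theta$ along $e$. The pairs $(\ell,\sigma)$ in the statement satisfy $|\psi(\ell)|\le(\theta^2+\theta^3)\sigma\le2\theta^2\sigma$. Thus $\ell$ is within $\theta\sigma$ of the $(j-1)$-flat $F'=\{x\in F:\psi(x)=0\}$. Take $E=F'+\mathbb Rv$. ∎

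**Proof of Theorem 4:** Assume $\epsilon<1/2$, and normalize the optimal cost to $1$ as in Section 4. There are two stages. The first adapts the recursive clustering for $k$-means in [8], with a stopping rule like that of [15].

*Subspaces of bounded dimension.* Maintain a partition of the rows, with a linear subspace $V_P$ for each part. Start with the clusters of $\mathcal C_0$ and the linear spans of its flats. Let $b_i$ be the projection of $a_i$ on $V_P$, and let $\Delta=\sum\|a_i-b_i\|^2\le1$.

Given a query and an assignment of a flat $G_i$ of the query to each row, let $b_i'$ be the projection of $a_i$ on $V_P+\mathrm{span}\,G_i$. If $\sum\|b_i'-b_i\|^2>\epsilon^2$ for some query and assignment, split each part according to the assignment and pass to the enlarged subspaces. This lowers $\Delta$ by more than $\epsilon^2$. The process therefore stops with at most $k^{1+\epsilon^{-2}}$ subspaces, each of dimension $O(1)$.

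At that point, take any query and any assignment. Pythagoras gives
$$\mathrm{dist}^2(a_i,G_i)=\|a_i-b_i\|^2-\|b_i'-b_i\|^2+\mathrm{dist}^2(b_i',G_i),$$
and $\mathrm{dist}(b_i',G_i)\le\mathrm{dist}(a_i,G_i)$. Put $Z=\sum\mathrm{dist}^2(a_i,G_i)\ge1$. By Cauchy–Schwarz, $\Delta+\sum\mathrm{dist}^2(b_i,G_i)$ differs from $Z$ by at most $2\epsilon^2+2\epsilon\sqrt Z\le4\epsilon Z$. Minimizing over assignments shows that we have a plain $4\epsilon$-summary.

*From bounded dimension to $j$-flats.* It remains to show that $O(k^2)$ flats give error $O(\epsilon)$ for rows lying in one subspace $V$ of dimension $O(1)$. Take an optimal query for these rows, consisting of $j$-flats in $V$, and normalize again. Rows on it stay in place. For the other rows, define $\ell_i,z_i,u_i$ as in Section 4, using a nearest flat $F$ of this query and $\sigma_i=\rho_i$.

Round each $u_i$ to a point $v$ of an $\epsilon$-net, of size $O(1)$, of the unit sphere of $V\cap W_F^\perp$. This yields $O(k)$ parts $P$, each with a common $F$ and $v$. Put $\theta=\epsilon$, and let $\delta$ be a small constant.

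Within each part, repeat the following step as long as possible. If some $j$-flat is within $\theta\sigma_i$ of $\ell_i+\sigma_iv$ for remaining rows of mass at least $\delta\mu(P)/k$, project these points on it and remove the rows. This uses $O(k^2)$ flats in all. Each removed row has moved by at most $2\epsilon\sigma_i$, so together they cause relative error $O(\epsilon)$. For the remaining rows put $b_i=\ell_i$ and $\Delta_i=\sigma_i^2$.

Fix a query. For each part and each query flat $G$, cut $\{z\in\hat F:|z|_G\le H\}$ into cells of $|\cdot|_G$-diameter at most $\theta^3$. The number of cells is a constant independent of $\delta$. If some point $c$ of a cell satisfies the hypothesis of Lemma 3, then the remaining rows with positions in that cell have mass less than $\delta\mu(P)/k$. For $\delta$ small enough, all such rows have total mass at most $\epsilon^2$. By (4), they cause relative error $O(\epsilon)$.

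Consider any other remaining row. If $|z_i|_{\mathcal C}>H$, then $|e_i|\le16\epsilon d_i^2$ by (4). Otherwise, every $G$ with $|z_i|_G\le H$ has $|z_i|_G\le\theta^2$ and $\|\Pi_Gv\|\le2\theta$. As in the proof of (8), $|z_i+v|_{\mathcal C}^2=1\pm7\theta^2$. Since $\|u_i-v\|\le\epsilon$, we get $|e_i|=O(\epsilon)\sigma_i^2$.

The two stages together give error $O(\epsilon)$ with $O(k^{3+\epsilon^{-2}})$ flats. Rescaling $\epsilon$ proves the theorem. ∎
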